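\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BTN}{\texttt{(BTN)}\textsuperscript{2}}

\title{Online Best-of-$K$ Selection: A Short Proof of the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online best-of-$K$ selection, a learner repeatedly picks one of $K$ random candidates and is compared with the best candidate offered. Ma, Jiang, Zhao and Yu determined the minimax regret for Lipschitz rewards up to logarithmic factors, and showed that a nearest-neighbor upper confidence bound policy attains it. We give a short, self-contained proof of this result, for the same policy and under the same assumptions. The upper bound follows from one recursion for the number of mistakes, obtained by comparing near ties with clear wins. The lower bound follows from one family of instances with a biased product prior. Each argument covers all $K\ge2$ and all horizons at once, on both sides of the phase transition. The only outside tools are Hoeffding's lemma and elementary properties of relative entropy.
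\end{abstract}

\section{Introduction}

A language model that cannot be retrained can still be adapted to a user, by sampling several responses and learning from feedback which one to show. \citet{ma2026} model this as a bandit problem with $K$ fresh random actions in each of $T$ rounds. For Lipschitz rewards in dimension $d$ with anti-concentration exponent $\beta$, their main result is that the minimax regret equals
\begin{align}\label{eq:rate}
\mathcal R(K,T):=(KT)^{\frac{d+1-\beta}{d+2}}\wedge T^{\frac{d+1-\beta}{d+2-\beta}}
\end{align}
up to logarithmic factors, and that their nearest-neighbor policy \BTN{} attains it.

A proof has two obstacles to overcome. For the upper bound, the usual analysis of Lipschitz bandits counts mistakes inside a small near-optimal set \citep{kleinberg2008,bubeck2011}. Here the best available reward changes from round to round, so small mistakes occur at many reward levels. For the lower bound, the hard task changes with $K$. With few candidates the learner must assess many regions, whereas with many candidates it need only find one good region. We handle each obstacle by a single argument.
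\begin{enumerate}[(a)]
\item Theorem~\ref{thm:upper} bounds the regret of \BTN{} by a constant times $\log^2(KT)\,\mathcal R(K,T)$. Its proof, in Appendix~\ref{app:upper}, adds one leave-one-out comparison to two routine lemmas.
\item Theorem~\ref{thm:lower} gives the matching lower bound, already for uniform candidates on a fixed cube. In its proof, in Appendix~\ref{app:lower}, the bias of the prior accounts for the change of task.
\item Theorem~\ref{thm:intrinsic} deduces the version with intrinsic dimension.
\end{enumerate}
These are Theorems 1--3 of \citet{ma2026}. The model, the policy and the rates are theirs, and our contribution is the proof. We know of no other proof besides theirs. It is in appendices that were not part of the version available to us, so we have not compared the two line by line.

\medskip\noindent\textbf{Notation.} We write $\wedge$ and $\vee$ for minimum and maximum, $[n]=\{1,\dots,n\}$, and $B(x,r)$ for the closed Euclidean ball of radius $r\ge0$. Constants hidden by $\lesssim$ and $\gtrsim$ never depend on $K$, $T$ or the scale $\eps$.

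\section{Best-of-$K$ Selection}

We recall the model in Section~\ref{sec:settings}, state the two bounds in Section~\ref{sec:ucb}, and pass to intrinsic dimension in Section~\ref{sec:intrinsic}.

\subsection{Settings}\label{sec:settings}

The action space $\mathcal X\subseteq\mathbb R^d$ is compact with diameter at most one, and the unknown function $f:\mathcal X\to[0,1]$ is $C_L$-Lipschitz. Let $\mathcal F_t$ record everything up to the end of round $t$, including the learner's randomization. In round $t$, the learner sees $K\ge2$ candidates $\mathcal D_t=(X_{t,j})_{j\in[K]}$, drawn i.i.d.\ from $\mathrm P_X$ independently of $\mathcal F_{t-1}$. It selects one of them, $X_t$, and observes $Y_t\in[0,1]$ with $\E[Y_t\mid\mathcal F_{t-1},\mathcal D_t,X_t]=f(X_t)$. The expected regret of a policy $\pi$ is
\[
\E[R(\pi)]=\sum_{t=1}^T\E\Delta_t,\qquad \Delta_t:=\max_{j\in[K]}f(X_{t,j})-f(X_t).
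\]

\subsection{The Nearest-Neighbor Policy}\label{sec:ucb}

\subsubsection{Methodology}

For $k\in[t-1]$, take the $k$ points closest to $x$ among $X_1,\dots,X_{t-1}$, breaking ties arbitrarily. Let $\widehat f_{t,k}(x)$ be their average observed reward and $r_{t,k}(x)$ their largest distance from $x$. Given parameters $C,\ell>0$, put
\[
U_{t,k}(x):=C\,r_{t,k}(x)+\sqrt{\ell/k},\qquad
\operatorname{UCB}_t(x):=\widehat f_{t,\widehat k}(x)+U_{t,\widehat k}(x),
\]
where $\widehat k=\widehat k_t(x)$ minimizes $U_{t,k}(x)$ over $k\in[t-1]$, a rule taken from \citet{reeve2018}. The policy \BTN{} selects any candidate in round $1$, and afterwards a candidate maximizing $\operatorname{UCB}_t$.

\subsubsection{Theoretical Guarantee}

The class $\mathcal F_{\operatorname{AC}}(d,\beta)$, for $\beta\in(0,1]$, consists of the instances above that satisfy the following conditions for some positive constants $\underline c$ and $C_{\operatorname{AC}}$.

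\begin{assumption}\label{ass:mass}
$\mathrm P_X(B(x,r))\ge\underline c\,r^d$ whenever $x\in\mathcal X$ and $0<r\le1$.
\end{assumption}

\begin{assumption}\label{ass:ac}
$\mathrm P_X(v<f\le v+b)\le C_{\operatorname{AC}}\,b^\beta$ whenever $v\in\mathbb R$ and $0<b\le1$.
\end{assumption}

\begin{theorem}[Upper bound]\label{thm:upper}
Run \BTN{} with $C\ge1\vee C_L$ and $\ell=c_0\log(KT)$, $c_0\ge2$, on an instance in $\mathcal F_{\operatorname{AC}}(d,\beta)$. For all $K\ge2$ and $T\ge1$,
\[
\E[R(\pi)]\lesssim\log^2(KT)\,\mathcal R(K,T),
\]
with a constant depending only on $d,\underline c,C_{\operatorname{AC}},C$ and $c_0$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge1$, $\beta\in(0,1]$ and $0<\lambda\le1/32$. For all $K\ge2$, $T\ge1$ and every policy $\pi$, some instance in $\mathcal F_{\operatorname{AC}}(d,\beta)$ has
\[
\E[R(\pi)]\gtrsim\lambda\,\mathcal R(K,T),
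\]
with a constant depending only on $d$. The instance has uniform candidates on $[0,d^{-1/2}]^d$, Bernoulli rewards, and constants $\underline c=1$, $C_L=\lambda\sqrt d$, $C_{\operatorname{AC}}=(4d+2)/\lambda$.
\end{theorem}

Both proofs see the two regimes through a single scale. Put $p:=d+2-\beta\ge2$ and $\eps_*:=(KT)^{-1/(d+2)}\vee T^{-1/p}\le1$. Then
\begin{align}\label{eq:scale}
T\eps_*^{\,p}\,(1\wedge K\eps_*^\beta)=1,\qquad
\mathcal R(K,T)=\eps_*^{1-p}=T\eps_*\,(1\wedge K\eps_*^\beta).
\end{align}
For Theorem~\ref{thm:upper}, the task is to show that about $\eps^{-p}$ rounds have $\Delta_t>\eps$. Covering all of $\mathcal X$ gives only $\eps^{-(d+2)}$. A single reward band of width $\eps$ does contribute about $\eps^{-p}$, but there are $1/\eps$ bands. We use the fact that a poorly estimated candidate may also win by a clear margin. It is then either selected, which reduces the uncertainty in its band, or rejected, which is a mistake at the next larger scale. Comparing these events with near ties replaces the number of bands by $\log(KT)$.

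Several ingredients come from earlier work. The count within a band combines the packing argument of \citet{kleinberg2008} with a nearest-neighbor count like that of \citet{reeve2018}, without the latter's nested partitions. Treating small gaps by a margin condition is standard for bandits with covariates \citep{rigollet2010,perchet2013}. That an action is explored for free when it is optimal is a known phenomenon \citep[e.g.,][]{hao2020}, and our telescoping logarithm is the device behind the elliptical potential lemma \citep{abbasi2011}. The lower bound is an instance of Assouad's method with bump functions \citep{tsybakov2009,rigollet2010}. It averages information over actions as in \citet{auer2002}, and biases the prior as in \citet{acharya2020}.

\subsection{Low-Dimensional Structure}\label{sec:intrinsic}

For an integer $1\le d_*\le d$, define $\mathcal F_{\operatorname{AC}}(d,d_*,\beta)$ by replacing $r^d$ with $r^{d_*}$ in Assumption~\ref{ass:mass}.

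\begin{theorem}[Intrinsic dimension]\label{thm:intrinsic}
The bounds of Theorems~\ref{thm:upper} and~\ref{thm:lower} hold over $\mathcal F_{\operatorname{AC}}(d,d_*,\beta)$, with $d_*$ in place of $d$ in \eqref{eq:rate} and in the constants.
\end{theorem}

\begin{proof}
Appendix~\ref{app:upper} uses $d$ only as the exponent in Assumption~\ref{ass:mass}. For the lower bound, apply Theorem~\ref{thm:lower} in $\mathbb R^{d_*}$ and append $d-d_*$ zero coordinates.
\end{proof}

\section{Conclusion and Discussion}

The minimax rate of best-of-$K$ selection follows from one recursion and one prior, and the phase transition is the minimum appearing in \eqref{eq:scale}. The recursion uses the policy only through Lemmas~\ref{lem:conf} and~\ref{lem:band}, so it applies to any policy with $\mathcal F_{t-1}$-measurable widths that satisfy them. We have not tried to optimize the logarithmic factor, and we do not treat the multi-user results of \citet{ma2026}.

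\begin{thebibliography}{99}
\setlength{\itemsep}{1pt}
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Abbasi-Yadkori, Y., P\'al, D., and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{Advances in Neural Information Processing Systems 24}.
\bibitem[Acharya et~al.(2020)]{acharya2020}
Acharya, J., Canonne, C.~L., Sun, Z., and Tyagi, H. (2020). Unified lower bounds for interactive high-dimensional estimation under information constraints. arXiv:2010.06562.
\bibitem[Auer et~al.(2002)]{auer2002}
Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R.~E. (2002). The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32:48--77.
\bibitem[Bubeck et~al.(2011)]{bubeck2011}
Bubeck, S., Munos, R., Stoltz, G., and Szepesv\'ari, C. (2011). $\mathcal X$-armed bandits. \emph{Journal of Machine Learning Research}, 12:1655--1695.
\bibitem[Hao et~al.(2020)]{hao2020}
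Hao, B., Lattimore, T., and Szepesv\'ari, C. (2020). Adaptive exploration in linear contextual bandit. \emph{International Conference on Artificial Intelligence and Statistics}.
\bibitem[Kleinberg et~al.(2008)]{kleinberg2008}
Kleinberg, R., Slivkins, A., and Upfal, E. (2008). Multi-armed bandits in metric spaces. \emph{ACM Symposium on Theory of Computing}.
\bibitem[Ma et~al.(2026)]{ma2026}
Ma, Y., Jiang, F., Zhao, Z., and Yu, Y. (2026). Black-box test-time personalization: Optimality and collaboration. arXiv:2611.40278.
\bibitem[Perchet and Rigollet(2013)]{perchet2013}
Perchet, V. and Rigollet, P. (2013). The multi-armed bandit problem with covariates. \emph{Annals of Statistics}, 41:693--721.
\bibitem[Reeve et~al.(2018)]{reeve2018}
Reeve, H., Mellor, J., and Brown, G. (2018). The $k$-nearest neighbour UCB algorithm for multi-armed bandits with covariates. \emph{Algorithmic Learning Theory}, PMLR 83:725--752.
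\bibitem[Rigollet and Zeevi(2010)]{rigollet2010}
Rigollet, P. and Zeevi, A. (2010). Nonparametric bandits with covariates. \emph{Conference on Learning Theory}.
\bibitem[Tsybakov(2009)]{tsybakov2009}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\end{thebibliography}

\appendix

\section{Proof of the Upper Bound}\label{app:upper}

Define the width $w_t(x):=2\min_{k\in[t-1]}U_{t,k}(x)$, with $w_1\equiv\infty$. The function $w_t$ is determined by $\mathcal F_{t-1}$.

\subsection{Two Properties of the Width}

\begin{lemma}\label{lem:conf}
With probability at least $1-1/T$, we have $\Delta_t\le w_t(X_t)$ for all $t\in[T]$.
\end{lemma}

\begin{proof}
Condition on all $KT$ candidates. Those after round $t$ are jointly independent of $\mathcal F_t$, so $\xi_t:=Y_t-f(X_t)$ remains centered given the past and $X_t$. It ranges over an interval of length one, so by Hoeffding's lemma the conditional mean of $e^{\gamma\xi_t}$ is at most $e^{\gamma^2/8}$ for all $\gamma\in\mathbb R$.

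Fix $k\in[T]$ and a ball $B=B(x,\|x-x'\|_2)$, where $x,x'$ are candidates. Let $\eta_t$ indicate that $X_t$ is one of the first $k$ selections in $B$, and put $S=\sum_t\eta_t\xi_t$. As $\eta_t$ is known before $Y_t$ is drawn, $\E\exp(\gamma S-\gamma^2\sum_t\eta_t/8)\le1$. Thus $\E e^{\gamma S}\le e^{\gamma^2k/8}$, and $\PP(|S|>\sqrt{\ell k})\le2e^{-2\ell}$. Except with probability $2K^2T^3e^{-2\ell}\le1/T$, we therefore have $|S|\le\sqrt{\ell k}$ for all $(B,k)$.

On this event, take $t\ge2$, $x\in\mathcal D_t$ and $k=\widehat k_t(x)$. If a $(k+1)$st neighbor were also at distance $r_{t,k}(x)$, then $U_{t,k+1}(x)<U_{t,k}(x)$, contrary to the choice of $k$. So the $k$ neighbors are exactly the first $k$ selections in $B(x,r_{t,k}(x))$, and
\[
|\widehat f_{t,k}(x)-f(x)|\le C_Lr_{t,k}(x)+\sqrt{\ell/k}\le w_t(x)/2.
\]
Hence $f(x)\le\operatorname{UCB}_t(x)\le\operatorname{UCB}_t(X_t)\le f(X_t)+w_t(X_t)$.
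\end{proof}

\begin{lemma}\label{lem:band}
Let $0<\eps\le1$ and $I=(v,v+\eps]$. At most $n_\eps:=c_1\ell\eps^{-p}$ rounds have both $f(X_t)\in I$ and $w_t(X_t)>\eps$, where $c_1=34(16C)^dC_{\operatorname{AC}}/\underline c$.
\end{lemma}

\begin{proof}
Put $\rho=\eps/(8C)$ and take a maximal subset of $f^{-1}(I)$ with pairwise distances greater than $\rho$. The balls of radius $\rho/2$ about its points are disjoint, and on them $f$ is within $\eps/16$ of $I$. By Assumptions~\ref{ass:mass} and~\ref{ass:ac}, there are at most $2C_{\operatorname{AC}}\eps^\beta/\{\underline c(\rho/2)^d\}$ points. The balls of radius $\rho$ about them cover $f^{-1}(I)$. Once such a ball contains $k=\lceil16\ell/\eps^2\rceil$ selections, the width on it is at most $2(2C\rho+\sqrt{\ell/k})\le\eps$. Each ball thus accounts for at most $k\le17\ell/\eps^2$ rounds.
\end{proof}

\subsection{Near Ties and Clear Wins}

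Let $N(\eps):=\sum_{t=1}^T\PP(\Delta_t>\eps)$.

\begin{proposition}\label{prop:rec}
For $0<\eps\le1$,
\[
N(\eps)\le2N(2\eps)+1+5(n_\eps+1)\log_2(1+KT).
\]
\end{proposition}

\begin{proof}
Let $V_{t,j}:=\max_{j'\ne j}f(X_{t,j'})$ be the best reward competing with candidate $j$. It is independent of $(\mathcal F_{t-1},X_{t,j})$, and its law does not depend on $(t,j)$. For $i\in\mathbb Z$, put
\begin{gather*}
A_{t,i}:=\{x:\ i\eps<f(x)\le(i+1)\eps,\ w_t(x)>\eps\},\\
e_i:=\sum_{t,j}\PP(X_{t,j}\in A_{t,i})\le KT,\qquad
H_i:=\PP(V_{1,1}\le i\eps)+\frac1{KT}.
\end{gather*}
By Lemma~\ref{lem:band}, for each $i$ at most $n_\eps$ rounds have $X_t\in A_{t,i}$.

\emph{Near ties.} Let $m_i$ be the expected number of rounds with $X_t\in A_{t,i}$ and $\eps<\Delta_t\le2\eps$. In such a round, the selected index $j$ has $V_{t,j}=f(X_t)+\Delta_t\in((i-2)\eps,(i+3)\eps]$. By independence,
\begin{align}\label{eq:ties}
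m_i\le n_\eps\wedge e_i(H_{i+3}-H_{i-2}).
\end{align}

\emph{Clear wins.} Call $(t,j)$ a clear win in band $i$ if $X_{t,j}\in A_{t,i}$ and $V_{t,j}\le(i-2)\eps$. By independence, their expected number is $e_i\{H_{i-2}-1/(KT)\}\ge e_iH_{i-2}-1$. At most $n_\eps$ of them are selected. Let $b_i$ be the expected number that are not. A round contains at most one clear win over all bands, and rejecting it forces $\Delta_t>2\eps$. Therefore
\begin{align}\label{eq:wins}
e_iH_{i-2}\le n_\eps+1+b_i,\qquad \sum_ib_i\le N(2\eps).
\end{align}

Combine \eqref{eq:ties} and \eqref{eq:wins}, and use $1\wedge z\le\log_2(1+z)$ for $z\ge0$:
\[
m_i\le(n_\eps+1+b_i)\left(1\wedge\frac{H_{i+3}-H_{i-2}}{H_{i-2}}\right)
\le b_i+(n_\eps+1)\log_2\frac{H_{i+3}}{H_{i-2}}.
\]
Since $H_i$ rises from $1/(KT)$ to $1+1/(KT)$, the logarithms telescope to $5\log_2(1+KT)$. Finally, $N(\eps)-N(2\eps)\le1+\sum_im_i$ by Lemma~\ref{lem:conf}.
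\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Iterate Proposition~\ref{prop:rec}. Since $N$ vanishes on $[1,\infty)$ and $p\ge2$,
\[
N(\eps)\lesssim\log^2(KT)\sum_{k\ge0}2^k(2^k\eps)^{-p}\le2\log^2(KT)\,\eps^{-p}.
\]
By Assumption~\ref{ass:ac}, the candidates' rewards are almost surely distinct. So if $0<\Delta_t\le\eps$, the best candidate $j$ satisfies $V_{t,j}<f(X_{t,j})\le V_{t,j}+\eps$. For each $j$, this has probability at most $C_{\operatorname{AC}}\eps^\beta$. Consequently,
\begin{align*}
\sum_{t=1}^T\E\Delta_t
&\le T\eps\,(1\wedge KC_{\operatorname{AC}}\eps^\beta)+\eps N(\eps)+\int_\eps^1N(s)\,ds\\
&\lesssim T\eps\,(1\wedge K\eps^\beta)+\log^2(KT)\,\eps^{1-p}.
\end{align*}
Take $\eps=\eps_*$ and apply \eqref{eq:scale}.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

We work with uniform candidates on $[0,1]^d$ and ignore null sets. Shrinking the cube by the factor $\sqrt d$ makes its diameter one and multiplies Lipschitz constants by $\sqrt d$. Assumption~\ref{ass:mass} then holds with $\underline c=1$, because $B(x,r)$ contains a subcube of side $r/\sqrt d$.

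\subsection{A Staircase with Bumps}

Choose integer powers of two $h\in(\eps_*/2,\eps_*]$ and $a\in(h^\beta/2,h^\beta]$, so that $h\le a\le1$. Cut the cube along the first coordinate into slabs of width $a$. Starting from $x_1=0$, call them alternately \emph{terraces} and \emph{ramps}. Let $g(x)$ be the length of the part of $[0,x_1]$ occupied by ramps. Thus $-g$ descends with slope one on ramps, and has the constant levels $0,-a,-2a,\dots$ on terraces.

Tile each terrace by $M:=ah^{-d}\ge1$ cubic \emph{cells} of side $h$. On a cell $Q$, let $\phi(x)\in[0,h/2]$ be the distance from $x$ to the boundary of $Q$. For signs $\omega=(\omega_Q)$, define
\[
\psi_\omega:=\begin{cases}-g+\omega_Q\phi&\text{on a cell }Q,\\-g&\text{on ramps,}\end{cases}
\qquad f_\omega:=\tfrac12+\lambda\psi_\omega\in[\tfrac14,\tfrac34].
\]
Rewards are Bernoulli with mean $f_\omega$.

\begin{lemma}\label{lem:valid}
Every $f_\omega$ is $\lambda$-Lipschitz and satisfies Assumption~\ref{ass:ac} with $C_{\operatorname{AC}}=(4d+2)/\lambda$.
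\end{lemma}

\begin{proof}
The function $\psi_\omega$ is continuous and is $1$-Lipschitz on each cell and ramp, hence on the cube. Fix an interval $I$ of length $b\le1$. The ramps contribute at most $b$ to $\mathrm P_X(\psi_\omega\in I)$. On a terrace, $\psi_\omega$ is within $a/2$ of its level, so at most $b/a+2$ terraces contribute. The set $\{\phi>s\}$ fills a fraction $(1-2s/h)^d$ of a cell, so the conditional density of $\phi$ on a cell is at most $2d/h$. Therefore
\[
\mathrm P_X(\psi_\omega\in I)\le b+\Big(\frac ba+2\Big)a\Big(1\wedge\frac{2db}h\Big)
\le2b+4da\Big(\frac bh\Big)^\beta\le(4d+2)b^\beta.
\]
The final bound is trivial for $b>1$. Replacing $b$ by $b/\lambda$ proves the claim.
\end{proof}

\subsection{One Prior for All Candidate-Set Sizes}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put
\[
u:=1\wedge Kh^d,\qquad q:=1\wedge Ka,\qquad \theta:=\frac q{4Mu}.
\]
Up to constants, $u$ and $q$ are the probabilities that a given cell and a given terrace contain a candidate. Since $Mu=M\wedge Ka\ge q$, we have $\theta\le1/4$. Draw the signs independently with $\PP(\omega_Q=1)=\theta$. By Lemma~\ref{lem:valid}, it suffices to bound the regret averaged over this prior.

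Let $\mathcal Q$ consist of the cells in the first $J:=\lceil1/(8Ka)\rceil$ terraces. These terraces exist, since the last starts at $x_1=2a(J-1)<1/(4K)$. Also $|\mathcal Q|=JM\ge M/(8q)$. We write $\omega_{-Q}$ for the signs other than $\omega_Q$.

\medskip\noindent\emph{Step 1: rounds that test a sign.}
The \emph{core} of a cell is the part where $\phi>h/4$. For $Q\in\mathcal Q$, let $W_Q$ be the union of all slabs before the terrace of $Q$ and the cores of the other positive cells in that terrace. Say that round $t$ \emph{tests} $Q$ if
\begin{enumerate}[(i)]
\item no candidate lies in $W_Q$;
\item some candidate in $Q$ has $\phi>3h/8$;
\item some candidate in the terrace of $Q$ has $\phi\le h/8$.
\end{enumerate}
This event depends only on $(\mathcal D_t,\omega_{-Q})$. The learner \emph{fails} the test if $\omega_Q=1$ and $X_t$ is outside the core of $Q$, or if $\omega_Q=-1$ and $X_t$ is inside it.

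Suppose it fails, and let $v$ be the level of the terrace. If $\omega_Q=1$, then $\psi_\omega(X_t)\le v+h/4$ by (i), while (ii) offers at least $v+3h/8$. If $\omega_Q=-1$, then $\psi_\omega(X_t)\le v-h/4$, while (iii) offers at least $v-h/8$. In both cases $\Delta_t\ge\lambda h/8$. The core of $Q$ contains every best candidate in the first case and $X_t$ in the second, so at most two tests are failed in a round. Hence
\begin{align}\label{eq:fail}
\E\Delta_t\ge\frac{\lambda h}{16}\sum_{Q\in\mathcal Q}\PP(\text{round $t$ tests $Q$ and the learner fails}).
\end{align}

\noindent\emph{Step 2: tests are frequent.}
Let $s_Q\in[0,1]$ be the probability of (i) given $\omega_{-Q}$. A union bound over the earlier slabs and the other cells gives
\[
\E s_Q\ge1-K\cdot\frac1{4K}-\theta Mu\ge\frac12.
\]
The sets in (ii) and (iii) avoid $W_Q$ and have volumes $(h/4)^d$ and $a\{1-(3/4)^d\}\ge a/4$. Given $\omega_{-Q}$ and (i), the candidates are i.i.d.\ uniform outside $W_Q$, which only increases the probabilities of these sets. Split the candidates into two groups of size at least $K/3$, one for (ii) and one for (iii). As $1-(1-z)^k\ge(1\wedge kz)/2$ for $z\in[0,1]$,
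\begin{align}\label{eq:freq}
\PP(\text{round $t$ tests }Q\mid\omega_{-Q})\gtrsim uq\,s_Q.
\end{align}

\noindent\emph{Step 3: signs are hard to learn.}
Given $\omega_{-Q}$, let $\PP_\pm$ be the laws of the whole interaction under $\omega_Q=\pm1$, and let $\tau_Q$ be their total variation distance. Let $T_Q$ count the selections in $Q$. The two reward functions agree outside $Q$ and differ by at most $\lambda h$ inside it. The relative entropy between Bernoulli laws with means $\mu,\mu'$ is at most $(\mu-\mu')^2/\{\mu'(1-\mu')\}$, which here is at most $16\lambda^2h^2/3$. Pinsker's inequality and the chain rule give
\[
\tau_Q^2\le\tfrac12\operatorname{KL}(\PP_-\|\PP_+)\le\tfrac83\lambda^2h^2\,\E_-T_Q.
\]
Averaging over $\omega_{-Q}$ and using $\PP(\omega_Q=-1)\ge3/4$, we get $\E\tau_Q^2\le4\lambda^2h^2\,\E T_Q$. Since $\sum_QT_Q\le T$,
\[
\frac1{|\mathcal Q|}\sum_{Q\in\mathcal Q}\E\tau_Q^2
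\le\frac{32\lambda^2h^2Tq}{M}
\le64\lambda^2\,Th^p(1\wedge Kh^\beta)\le\frac1{16},
\]
by \eqref{eq:scale}, $h\le\eps_*$ and $\lambda\le1/32$. By Cauchy--Schwarz, the average of $\E\tau_Q$ over $\mathcal Q$ is at most $1/4$.

\medskip\noindent\emph{Step 4: summing up.}
Fix $\omega_{-Q}$ and a value of $\mathcal D_t$ that tests $Q$. As $\mathcal D_t$ is independent of the signs and the past, the laws of $X_t$ under $\omega_Q=\pm1$ are within $\tau_Q$ in total variation. The two failure probabilities therefore sum to at least $1-\tau_Q$. Each sign has prior probability at least $\theta$, so the learner fails with probability at least $\theta(1-\tau_Q)$. By \eqref{eq:fail}, \eqref{eq:freq} and $s_Q(1-\tau_Q)\ge s_Q-\tau_Q$,
\[
\E\Delta_t\gtrsim\lambda h\,\theta uq\sum_{Q\in\mathcal Q}\E[s_Q-\tau_Q]
\ge\lambda h\cdot\frac{q^2}{4M}\cdot\frac{|\mathcal Q|}4
\ge\frac{\lambda hq}{128}.
\]
Finally, $h>\eps_*/2$ and $a>\eps_*^\beta/4$ give $Thq\ge T\eps_*(1\wedge K\eps_*^\beta)/8=\mathcal R(K,T)/8$. Summing over $t$ completes the proof.
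\end{proof}

\end{document}
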